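# Every Set of Generalized Nash Equilibria that Survives Misperception of a Shared Convex Constraint Contains a Variational Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Nash games with a shared convex constraint and smooth costs that are convex in each player's own strategy. Kulkarni and Shanbhag asked when the existence of a generalized Nash equilibrium (GNE) of such a game implies the existence of a variational equilibrium (VE), so that the VE is a *refinement* of the GNE. They gave sufficient conditions based on the Brouwer degree. We show that the implication can fail only if the GNEs depend on the players agreeing exactly about the constraint. Every such game admits an arbitrarily small, continuous, profile-dependent error in the players' perception of the constraint under which the equilibria are precisely the VEs. Hence every set of GNEs that survives all small errors contains a VE, without any compactness, monotonicity or degree condition. On a polytope, some connected component of the set of GNEs always survives.

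We also characterize the constraints on which the unperturbed implication holds. It holds for all games if and only if the constraint set is compact or a Cartesian product, and for all strictly monotone games if and only if its recession cone is a Cartesian product. For a strictly monotone game with separable constraints and a Slater point, an equilibrium with uniform prices exists if and only if every ranking of the players' prices occurs at some GNE. Deciding the implication for a given monotone linear-quadratic game is coNP-complete.

## 1 Introduction

This paper is about the relation between the two solution concepts most used for games with *shared constraints* [18]. Let $\mathcal N=\{1,\dots,N\}$ be the set of players. Player $i$ chooses $x_i\in\mathbb R^{m_i}$ and has cost $\varphi_i:\mathbb R^m\to\mathbb R$, where $m=\sum_i m_i$. We write $x^{-i}$ for the strategies of his opponents. The profile $x$ must lie in a set $\mathbb C\subseteq\mathbb R^m$, so the strategies available to the players are

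$$K_i(x^{-i}):=\{y_i\mid (y_i,x^{-i})\in\mathbb C\},\qquad K(x):=\prod_{i\in\mathcal N}K_i(x^{-i}).$$

We call this game $\mathcal G$, and put $F_i:=\nabla_{x_i}\varphi_i$ and $F:=(F_1,\dots,F_N)$.

**Definition 1.1 (GNE and VE)** *A profile $x\in\mathbb C$ is a generalized Nash equilibrium if each $x_i$ minimizes $\varphi_i(\cdot\,;x^{-i})$ over $K_i(x^{-i})$. It is a variational equilibrium if $F(x)^T(y-x)\ge0$ for all $y\in\mathbb C$.*

Every VE is a GNE. Under a constraint qualification, the VEs are the GNEs at which all players face the same Lagrange multipliers, or *prices* [4]. It is common to compute a VE in place of a GNE. Kulkarni and Shanbhag [11] observed that this practice presupposes the implication

$$\mathcal G\text{ has a GNE}\quad\Longrightarrow\quad\mathcal G\text{ has a VE},\tag{R}$$

and they called the VE a *refinement* when (R) holds. They showed by example that (R) can fail. They also proved that, where $K$ is nonempty-valued and continuous, the natural maps of the two problems have the same Brouwer degree. From this they derived sufficient conditions for (R), and they asked for a criterion that determines when it holds.

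Our starting point is that a shared constraint is an idealization. Two users of a link who estimate its spare capacity separately will not arrive at exactly the same number.

**Example 1. Game where a small disagreement moves the equilibrium far:** Let $\mathbb C=\{x\in\mathbb R^2\mid x_1+x_2\le0\}$ and $\varphi_i=\frac12(x_i-1)^2$. The GNEs form the segment $\{(t,-t)\mid |t|\le1\}$, and the VE is its midpoint. Suppose player $i$ believes the constraint to be $x_1+x_2\le b_i$, with $b_i$ small. If $b_1<b_2$, the only equilibrium is $(b_1-1,1)$. If $b_2<b_1$, it is $(1,b_2-1)$. No single GNE survives all such disagreements, and the VE survives none of them. $\square$

Survival must therefore be asked of *sets* of equilibria, as in the theory of strategic stability of Kohlberg and Mertens [10]. A player who misjudges his opponents may find that he has no feasible strategy. We then let him come as close to feasibility as he can. With $V(z):=\operatorname{dist}(z,\mathbb C)$, define

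$$\widehat K_i(z):=\operatorname*{argmin}_{y_i\in\mathbb R^{m_i}}V(y_i,z^{-i}),\qquad z\in\mathbb R^m .$$

**Definition 1.2 (Error)** *An error is a tuple $e=(e_1,\dots,e_N)$ of continuous maps $e_i:\mathbb R^m\to\mathbb R^m$. Its size is $\|e\|:=\max_i\sup_x\|e_i(x)\|$. A profile $x$ is an $e$-equilibrium if each $x_i$ minimizes $\varphi_i(\cdot\,;x^{-i})$ over the set $\widehat K_i(x+e_i(x))$.*

**Definition 1.3 (Stable set)** *A set $E$ of GNEs is stable if for every open set $O\supseteq E$ there is an $\varepsilon>0$ such that every error with $\|e\|\le\varepsilon$ has an $e$-equilibrium in $O$.*

Only the constraint is misperceived, and the costs are left untouched. The definition mentions no prices and is unaffected by rescaling one player's cost, whereas the VE depends on a comparison of costs across players [8]. Nevertheless our **first** and main result is that *every stable set contains a VE* (Theorem 3). For compact sets the conclusion persists when the perturbed games are required to be generalized Nash games in the usual sense (Theorem 5). The degree condition of [11] implies stability (Theorem 6), but is not necessary for it (Example 3). Every game on a polytope has a connected stable set. For pseudo-monotone games on polyhedra with a bounded set of GNEs, stability of that set is *equivalent* to the existence of a VE (Corollary 7).

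Our **second** group of results concerns (R) itself. It holds for all games on $\mathbb C$ only in the two obvious cases, where $\mathbb C$ is compact or a product (Theorem 9). It holds for all strictly monotone games exactly when the recession cone of $\mathbb C$ is a product (Theorem 11). For an individual strictly monotone game with separable constraints and a Slater point, Theorem 13 characterizes the existence of uniform prices through the discriminatory prices that occur in equilibrium. Proposition 15 shows that, unless P = NP, no polynomial-time test decides (R) for all monotone linear-quadratic games.

The closest earlier work is [11]; see also [12]. Existence of GNEs on unbounded sets has been obtained under coercivity conditions [2, 19]. Tang and Zhang [20] characterize Lipschitz-type stability of individual primal-dual equilibria, which is a different question from ours. Theorem 3 is modelled on the theorem of [10] that fully stable sets contain a proper equilibrium. The idea of essential sets goes back to Kinoshita [9] and O'Neill [14], and robustness to measurement errors is a familiar requirement in feedback control [13]. The recession arguments of Lemma 10 are standard [6].

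Sections 2 and 3 treat the primal and the primal-dual space, respectively. Section 4 discusses power markets and gives examples that delimit the results. Section 5 concludes.

### 1.1 Background

The following holds throughout.

**Assumption 1** *Each $\varphi_i$ is continuously differentiable on $\mathbb R^m$ and convex in $x_i$. The set $\mathbb C$ is closed and convex, with nonempty interior.*

The VEs are the zeros of the natural map $\mathbf F^{\rm nat}_{\mathbb C}(x):=x-\Pi_{\mathbb C}(x-F(x))$, where $\Pi$ is the Euclidean projection. A VE exists if $\mathbb C$ is compact. We use the following standard facts [1, 6].

- **(P1)** If $S$ is closed and convex, $x\in S$ and $p=\Pi_S(x-g)-x$, then $g^Tp\le-\|p\|^2$.
- **(P2)** $V$ is convex and 1-Lipschitz. The function $W:=\frac12V^2$ is convex and differentiable, with gradient $R(z):=z-\Pi_{\mathbb C}(z)$. Moreover $\|R(z)-R(z')\|^2\le(R(z)-R(z'))^T(z-z')$.
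- **(P3)** If $S(\cdot)$ is a continuous set-valued map with nonempty closed convex values, then $\Pi_{S(z)}(y)$ is continuous in $(z,y)$.

We also use the solvability, homotopy invariance, excision and additivity properties of the Brouwer degree [6]. The recession cone of $\mathbb C$ is $\mathbb C_\infty$, and its dual cone is $\mathbb C_\infty^*$. The closed ball with centre $x$ and radius $r$ is $B(x,r)$. Monotonicity properties of a game are those of $F$ on $\mathbb C$. "Product" always means a Cartesian product over the players. For $p\in\mathbb R^m$ and $1\le i\le N+1$ we write

$$p^{<i}:=(p_1,\dots,p_{i-1},0,\dots,0)\in\mathbb R^m.$$

## 2 Primal Stability and Refinement

### 2.1 The properties of $\widehat K$

**Lemma 1** *The set $\widehat K_i(z)$ is closed and convex, and depends only on $z^{-i}$. It equals $K_i(z^{-i})$ whenever the latter is nonempty. If $\mathbb C$ is a polyhedron, then $\widehat K_i$ has nonempty values and is Lipschitz on $\mathbb R^m$ in the Hausdorff metric.*

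**Proof :** Only the last claim needs an argument. Let $D_i:=\{c^{-i}\mid c\in\mathbb C\}$, which is a polyhedron. We have

$$V(y_i,z^{-i})^2=\min_{c\in\mathbb C}\big(\|y_i-c_i\|^2+\|z^{-i}-c^{-i}\|^2\big)\ge\operatorname{dist}(z^{-i},D_i)^2,$$

with equality exactly when $y_i\in K_i(\Pi_{D_i}(z^{-i}))$. Thus $\widehat K_i(z)=K_i(\Pi_{D_i}(z^{-i}))$. The nonempty parallel sections of a polyhedron vary in a Lipschitz manner [21], and $\Pi_{D_i}$ is nonexpansive. $\blacksquare$

A GNE is immune to unilateral moves, while the inequality defining a VE concerns joint moves. The next lemma connects the two. Suppose each player believes that his predecessors have already carried out their parts of a joint move $p$. Then each player's own part of $p$ is available to him unilaterally.

**Lemma 2** *Let $x,p\in\mathbb R^m$ satisfy $V(x+p)\le V(x)$. Suppose each $x_i$ minimizes $\varphi_i(\cdot\,;x^{-i})$ over $\widehat K_i(x+p^{<i})$. Then $x\in\mathbb C$, and $F_i(x)^Tp_i\ge0$ for every $i\in\mathcal N$.*

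**Proof :** Put $z^i:=x+p^{<i}$ for $i=1,\dots,N+1$. The points $z^i$ and $z^{i+1}$ differ only in block $i$, where they equal $x_i$ and $x_i+p_i$. Since $x_i\in\widehat K_i(z^i)$, we have $V(z^i)\le V(z^{i+1})$. Hence

$$V(x)=V(z^1)\le V(z^2)\le\dots\le V(z^{N+1})=V(x+p)\le V(x),$$

and equality holds throughout. It follows that $x_i+p_i\in\widehat K_i(z^i)$. This set is convex, so the optimality of $x_i$ gives $F_i(x)^Tp_i\ge0$.

Both $z^i$ and $z^{i+1}$ minimize $W$ with respect to block $i$, so $R_i(z^i)=R_i(z^{i+1})=0$. By (P2),

$$\|R(z^{i+1})-R(z^i)\|^2\le\big(R_i(z^{i+1})-R_i(z^i)\big)^Tp_i=0.$$

Therefore $R(z^i)=R(x)$ for all $i$. Every block of $R(x)$ thus vanishes, which means $x\in\mathbb C$. $\blacksquare$

Taking $p=0$ and using Lemma 1, we see that the equilibria for the zero error are exactly the GNEs.

### 2.2 Refinement of stable sets

**Theorem 3** *For every game $\mathcal G$ and every $\varepsilon>0$ there is an error $e$ with $\|e\|\le\varepsilon$ whose $e$-equilibria are exactly the VEs of $\mathcal G$. Consequently:*

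*(a) every stable set contains a VE;*

*(b) if every sufficiently small error admits an equilibrium somewhere in $\mathbb R^m$, then $\mathcal G$ has a VE.*

**Proof :** We may assume $\varepsilon\le1$. Define

$$d(x):=-\mathbf F^{\rm nat}_{\mathbb C}(x),\qquad t(x):=\frac{\varepsilon}{1+\|d(x)\|},\qquad e_i(x):=t(x)\,d(x)^{<i}.$$

Then $e$ is continuous and $\|e\|\le\varepsilon$. If $x$ is a VE, then $x$ is a GNE and every $e_i(x)$ is zero, so $x$ is an $e$-equilibrium.

Conversely, let $x$ be an $e$-equilibrium, and write $d=d(x)$ and $t=t(x)\in(0,1]$. Since $x+d\in\mathbb C$, the convexity of $V$ gives $V(x+td)\le(1-t)V(x)$. Lemma 2 with $p=td$ yields $x\in\mathbb C$ and $F(x)^Td\ge0$. By (P1), $F(x)^Td\le-\|d\|^2$. So $d=0$ and $x$ is a VE.

Part (b) follows at once. For (a), if $E$ contains no VE, then the complement of the closed set of VEs is an open set $O\supseteq E$ that violates Definition 1.3. $\blacksquare$

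**Remark :** Multiplying each $\varphi_i$ by a weight $w_i>0$ changes no $e$-equilibrium. A stable set therefore contains a normalized equilibrium in the sense of Rosen [18] for *every* vector of positive weights. $\square$

In Definition 1.2 a player treats his error as given, although it may vary with his own strategy. We now show that the conclusion for compact sets does not depend on this feature. We use two kinds of perturbation, each of which produces a generalized Nash game in the usual sense [5].

In the first, player $i$ has a closed convex set $\mathbb C_i$ of his own, and minimizes $\varphi_i(y_i;x^{-i})$ subject to $(y_i,x^{-i})\in\mathbb C_i$. We say that $E$ is *stable under deformations* if, for every open $O\supseteq E$ and all sequences of closed convex sets $\mathbb C_i^k\to\mathbb C$, the $k$th game has an equilibrium in $O$ for all large $k$. Convergence is in the sense of Painlevé and Kuratowski [17].

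In the second, Definition 1.3 is restricted to errors in which $e_i$ depends on $x^{-i}$ alone. We then say that $E$ is *stable under observation errors*.

**Lemma 4** *Let $E\subseteq\mathbb C$ be compact and contain no VE. There are a bounded open set $O_0\supseteq E$, a number $\kappa>0$ and a compactly supported $C^\infty$ map $d:\mathbb R^m\to\mathbb R^m$ such that*

$$B(x+d(x),\kappa)\subseteq\mathbb C\quad\text{and}\quad F(x)^Td(x)\le-\kappa\qquad\forall x\in\bar O_0.\tag{1}$$

**Proof :** Let $B(x^\circ,r)\subseteq\mathbb C$ with $r>0$, and put $d^s(x):=-(1-s)\mathbf F^{\rm nat}_{\mathbb C}(x)+s(x^\circ-x)$ for $s\in[0,1]$. By convexity, $B(x+d^s(x),sr)\subseteq\mathbb C$ for all $x$. By (P1), $F^Td^0<0$ on $E$. By compactness, for some $s>0$ we have $F^Td^s<0$ on the closure of a bounded open neighbourhood $O_0$ of $E$. Let $d$ be a smooth, compactly supported map that is sufficiently close to $d^s$ uniformly on $\bar O_0$, and take $\kappa$ small. $\blacksquare$

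**Theorem 5** *A compact set $E$ of GNEs contains a VE in each of the following cases:*

*(a) $E$ is stable under deformations;*

*(b) $E$ is stable under observation errors, $\mathbb C$ is a polyhedron, and each $\varphi_i$ is strictly convex in $x_i$.*

**Proof :** Suppose $E$ contains no VE, and take $O_0,\kappa,d$ from Lemma 4.

(a) Let $\gamma$ be the gauge of $\mathbb C$ about an interior point. It is convex and Lipschitz, with $\mathbb C=\{\gamma\le1\}$ and $\operatorname{int}\mathbb C=\{\gamma<1\}$. By (1) and compactness, there is a $\beta>0$ with $\gamma(x+d(x))\le1-3\beta$ on $\bar O_0$. For $\sigma\in(0,\beta]$, mollification gives a smooth convex $\psi$ with $|\psi-(\gamma-1)|\le\sigma$ everywhere.

Put $a_i(x):=\nabla_{x_i}\psi(x)^Td_i(x)$. The convexity of $\psi$ gives

$$\sum_{i\in\mathcal N}a_i(x)\le\psi(x+d(x))-\psi(x)\le-2\beta-\psi(x)\qquad\forall x\in\bar O_0.\tag{2}$$

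The $a_i$ are smooth and compactly supported. So for large $M$ the functions

$$h_i(x):=M\|x\|^2+\sum_{j<i}\big(a_j(x)+\beta/N\big)$$

are convex. For $\tau\in(0,1)$ let $c_i:=\psi+\tau h_i$ and $\mathbb C_i:=\{c_i\le0\}$.

Suppose the resulting game has an equilibrium $x\in O_0$. Then $c_i(x)\le0$ for all $i$. Let $y^i:=(x_i+\tau d_i(x),x^{-i})$. For fixed $\sigma$, and uniformly on $\bar O_0$,

$$c_i(y^i)=c_i(x)+\tau a_i(x)+O(\tau^2).$$

For $i<N$ the right side equals $c_{i+1}(x)-\tau\beta/N+O(\tau^2)$. For $i=N$, using (2) and $\psi=c_1-\tau h_1$, we get

$$c_N(y^N)\le c_1(x)-\tau\big(\beta+\psi(x)\big)+O(\tau^2)=(1-\tau)c_1(x)-\tau\beta+O(\tau^2).$$

Thus, if $\tau$ is below a threshold independent of $x$, then $y^i\in\mathbb C_i$ for every $i$. Optimality gives $F_i(x)^Td_i(x)\ge0$ for every $i$, which contradicts (1). So there is no equilibrium in $O_0$.

Now let $\sigma\to0$, and choose $\tau$ so small for each $\sigma$ that $c_i\to\gamma-1$ uniformly on bounded sets. Limits of points of the sets $\mathbb C_i$ then lie in $\mathbb C$, and each interior point of $\mathbb C$ eventually lies in $\mathbb C_i$. Hence $\mathbb C_i\to\mathbb C$, and $E$ is not stable under deformations.

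(b) By strict convexity, a GNE is determined by $x^{-i}$. So $x\mapsto x^{-i}$ is a homeomorphism of $E$ onto a compact set. By Tietze's theorem there are bounded continuous maps $d^{(i)}$ with $d^{(i)}(x^{-i})=d(x)$ for $x\in E$.

Let $L$ be a Lipschitz constant for all the $\widehat K_i$, and let $\Gamma:=\max_{\bar O_0}\|F\|$. Choose $\eta>0$ with

$$2N\eta<\kappa\quad\text{and}\quad 2N^2(1+L)\Gamma\eta<\kappa.$$

Let $O\subseteq O_0$ be an open neighbourhood of $E$ on which $\|d^{(i)}(x^{-i})-d(x)\|\le\eta$ for all $i$. For $t\in(0,1]$ put $e_i(x):=t\,d^{(i)}(x^{-i})^{<i}$. Since $\|e\|=O(t)$, it suffices to show that $O$ contains no $e$-equilibrium.

Suppose $x\in O$ is one. Write $d=d(x)$, $z^i:=x+td^{<i}$ and $u^i:=x+e_i(x)$. Let $w^i$ be $u^i$ with block $i$ changed from $x_i$ to $x_i+td_i$. Then

$$\|u^i-z^i\|\le t\eta,\qquad \|w^i-z^{i+1}\|\le t\eta,\qquad V(u^i)\le V(w^i),$$

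and therefore

$$V(z^i)\le V(z^{i+1})+2t\eta.\tag{3}$$

The ball of radius $t\kappa$ about $(1-t)\Pi_{\mathbb C}(x)+t(x+d)$ lies in $\mathbb C$. Hence $V(z^{N+1})\le\max\{0,V(x)-t\kappa\}$. If $V(z^{N+1})>0$, then (3) gives $t\kappa\le2Nt\eta$, which is false. So $V(z^{N+1})=0$, and (3) gives $V(w^i)\le2Nt\eta$ for all $i$.

Let $v:=\Pi_{\mathbb C}(w^i)$. Then $v_i\in\widehat K_i(v)$, while $\widehat K_i(w^i)=\widehat K_i(u^i)$. So $\widehat K_i(u^i)$ contains a point within $2N(1+L)t\eta$ of $x_i+td_i$. The optimality of $x_i$ gives $F_i(x)^Td_i\ge-2N(1+L)\Gamma\eta$. Summing over $i$, we get $F(x)^Td>-\kappa$, contrary to (1). $\blacksquare$

### 2.3 Existence of stable sets

Case (ii) below is the setting of the degree theorem of [11], and the homotopy in the proof is adapted from that paper.

**Theorem 6** *Let $\Omega$ be a bounded open set with no GNE on $\partial\Omega$ and with $\deg(\mathbf F^{\rm nat}_{\mathbb C},\Omega,0)\ne0$. Suppose that (i) $\mathbb C$ is a polyhedron, or (ii) $K$ is nonempty-valued and continuous on $\bar\Omega$. Then the set $E$ of GNEs in $\Omega$ is stable.*

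**Proof :** For $u=(u_1,\dots,u_N)\in(\mathbb R^m)^N$ define

$$\Phi_i(x,u):=x_i-\Pi_{\widehat K_i(x+u_i)}(x_i-F_i(x)).$$

The zeros of $x\mapsto\Phi(x,e(x))$ are the $e$-equilibria. By Lemma 1 and (P3), $\Phi(\cdot,0)$ is continuous on $\bar\Omega$. Its zeros are the GNEs, so $E$ is compact.

We claim that $s\Phi(\cdot,0)+(1-s)\mathbf F^{\rm nat}_{\mathbb C}$ vanishes only at GNEs, for every $s\in[0,1]$. This is clear for $s=1$. Let $s<1$ and let $x$ be a zero. With $q:=-\Phi(x,0)$ and $p:=-\mathbf F^{\rm nat}_{\mathbb C}(x)$, we have $sq+(1-s)p=0$. The convexity of $W$ gives

$$R(x)^Tq\le\sum_{i\in\mathcal N}\big(W(x_i+q_i,x^{-i})-W(x)\big)\le0,\qquad R(x)^Tp\le W(x+p)-W(x)=-W(x).$$

Hence $W(x)=0$, so $x\in\mathbb C$ and $x\in K(x)$. Now (P1) gives $F(x)^Tq\le0$ and $F(x)^Tp\le-\|p\|^2$. So $p=0$, which proves the claim.

It follows that $\deg(\Phi(\cdot,0),\Omega,0)\ne0$. Given an open $O\supseteq E$, choose an open $\Omega'\supseteq E$ with $\bar\Omega'\subseteq\Omega\cap O$. By excision, the degree on $\Omega'$ is also nonzero. In both cases (i) and (ii), $\Phi$ is uniformly continuous for $x\in\bar\Omega'$ and small $u$. So for small $\|e\|$, the map $\Phi(\cdot,e(\cdot))$ has the same degree on $\Omega'$, and hence a zero there. $\blacksquare$

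**Corollary 7** *Let $\mathbb C$ be a polyhedron.*

1. *If $\mathbb C$ is bounded, then some connected component of the set of GNEs is stable.*
2. *If $F$ is pseudo-monotone and the set of GNEs is bounded, then $\mathcal G$ has a VE if and only if the set of GNEs is stable.*

**Proof :** 1. The argument follows [9, 14]. The set $Z$ of GNEs is compact. For $Y$ open and closed in $Z$, let $\iota(Y)$ be the degree of $\mathbf F^{\rm nat}_{\mathbb C}$ on a bounded open neighbourhood of $Y$ whose closure misses $Z\setminus Y$. Then $\iota$ is additive. Also $\iota(Z)=1$, because $\mathbf F^{\rm nat}_{\mathbb C}$ differs from the identity by a bounded map.

Suppose no component is stable. Each component $Q$ then has an open neighbourhood $O_Q$ that violates Definition 1.3. By Theorem 6, $\iota(Y)=0$ whenever $Y\subseteq O_Q$. Since $Z$ is compact, $Q$ lies in a subset of $O_Q$ that is open and closed in $Z$. Finitely many of these subsets cover $Z$. Making them disjoint gives $\iota(Z)=0$, a contradiction.

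2. Sufficiency is Theorem 3. For necessity, let $x^*$ be a VE and let $\Omega$ be an open ball containing all GNEs. Put $F^s(x):=(1-s)F(x)+s(x-x^*)$. If $x$ solves the variational inequality for $F^s$ on $\mathbb C$, with $s\in(0,1]$, then

$$s\|x-x^*\|^2\le(1-s)F(x)^T(x^*-x)\le0,$$

where the last inequality is pseudo-monotonicity. So the natural maps of the $F^s$ have no zero on $\partial\Omega$. They deform $\mathbf F^{\rm nat}_{\mathbb C}$ into $x\mapsto x-x^*$. The degree is thus $1$, and Theorem 6 applies. $\blacksquare$

### 2.4 Identification of the constraints that admit the refinement

We now ask for which sets $\mathbb C$ the stability hypothesis can be dropped. Let

$$Q(x):=\{g\in\mathbb R^m\mid g_i^T(y_i-x_i)\ge0\ \ \forall y_i\in K_i(x^{-i}),\ \forall i\in\mathcal N\},$$

so that $x\in\mathbb C$ is a GNE exactly when $F(x)\in Q(x)$. For $d\in\mathbb R^m$, write $(d_i,0)$ for the vector that retains only block $i$. The cone $\mathbb C_\infty$ is a product if and only if $d\in\mathbb C_\infty$ implies $(d_i,0)\in\mathbb C_\infty$ for every $i$.

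**Lemma 8**

1. *If $\mathbb C_\infty$ is a product, then $Q(x)\subseteq\mathbb C^*_\infty$ for every $x\in\mathbb C$.*
2. *If $\mathbb C_\infty$ is not a product, then there are $x\in\mathbb C$, $g\in Q(x)$ and $d\in\mathbb C_\infty$ with $g^Td<0$.*
3. *If $\mathbb C$ is unbounded and not a product, then there are $x,\bar y\in\mathbb C$, $g\in Q(x)$ and $d\in\mathbb C_\infty\setminus\{0\}$ with $g^T(\bar y-x)<0$ and $g^Td\le0$.*

**Proof :** 1. If $d\in\mathbb C_\infty$, then $x_i+d_i\in K_i(x^{-i})$. So $g_i^Td_i\ge0$ for all $i$ and all $g\in Q(x)$.

For the other parts we use one construction. Given $y\in\mathbb C$ and $v\notin K_i(y^{-i})$, let $x_i$ be the projection of $v$ on $K_i(y^{-i})$. Put $x:=(x_i,y^{-i})$, $g_i:=x_i-v\neq0$ and $g:=(g_i,0)$. Then $g\in Q(x)$ and $g_i^T(v-x_i)<0$.

2. Choose $d\in\mathbb C_\infty$ and $i$ with $(d_i,0)\notin\mathbb C_\infty$, and any $y\in\mathbb C$. Then $v:=y_i+td_i\notin K_i(y^{-i})$ for some $t>0$. The construction gives

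$$t\,g^Td=g_i^T(v-x_i)+g_i^T(x_i-y_i)<0.$$

3. If $\mathbb C_\infty$ is not a product, use part 2 with $\bar y=x+d$. Otherwise, since $\mathbb C$ is unbounded, there is a nonzero $d\in\mathbb C_\infty$ supported on a single block $j$.

Let $X_i$ be the projection of $\mathbb C$ on block $i$. Suppose $K_i(y^{-i})=X_i$ for all $i\ne j$ and all $y\in\mathbb C$. Replacing the blocks $i\ne j$ one at a time would then show that $\mathbb C=\prod_iX_i$. So there are $i\ne j$, $y\in\mathbb C$ and $v\in X_i\setminus K_i(y^{-i})$. Apply the construction, and take $\bar y\in\mathbb C$ with $\bar y_i=v$. Then $g^T(\bar y-x)<0$ and $g^Td=0$. $\blacksquare$

**Theorem 9** *The following are equivalent:*

*(a) (R) holds for every game on $\mathbb C$;*

*(b) (R) holds for every game on $\mathbb C$ in which all players have the same convex $C^\infty$ cost;*

*(c) $\mathbb C$ is compact or a product.*

**Proof :** On a compact set a VE exists. On a product, $K(x)=\mathbb C$ for $x\in\mathbb C$, so every GNE is a VE. Thus (c) implies (a), and (a) clearly implies (b).

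Suppose (c) fails, and take $x,\bar y,g,d$ from Lemma 8(3). Put

$$\ell(y):=g^T(y-x),\qquad\delta:=-\ell(\bar y)/4>0,\qquad h(y):=\delta\big(e^{-d^T(y-x)}-2\big).$$

Let $\theta$ be a convex $C^\infty$ function with $\theta(s)=\max\{s,0\}$ for $|s|\ge\delta/2$. Then $\theta\ge0$ and $0\le\theta'\le1$. The function $(a,b)\mapsto b+\theta(a-b)$ is convex and nondecreasing in each argument. Hence

$$P:=h+\theta(\ell-h)$$

is convex and smooth. Give every player the cost $P$.

Since $\ell(x)-h(x)=\delta$, we have $P=\ell$ near $x$. So $F(x)=g\in Q(x)$, and $x$ is a GNE.

The VEs are the minimizers of $P$ on $\mathbb C$. We have $P\ge h>-2\delta$ everywhere. On the ray $\{\bar y+td\mid t\ge0\}\subseteq\mathbb C$ we have $\ell\le-4\delta$, so $P=h$ there, and $h\to-2\delta$ along the ray. The infimum is not attained, so there is no VE. $\blacksquare$

The game just constructed is monotone but degenerate. The answer changes once such degeneracy is excluded. Call $d\in\mathbb C_\infty$ an *escape direction* if

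$$F(x)^Td<0\qquad\forall x\in\mathbb C.$$

A game with an escape direction has no VE. Let $\mathcal A$ be the class of games that have either a VE or an escape direction. The next lemma is proved in Appendix A.1.

**Lemma 10** *A game belongs to $\mathcal A$ if (a) $F$ is strictly monotone, or (b) $F$ is affine and monotone and $\mathbb C$ is a polyhedron. Moreover, (c) if $F$ is monotone, then the game with costs $\varphi_i+q_i^Tx_i$ belongs to $\mathcal A$ for Lebesgue almost every $q\in\mathbb R^m$.*

**Theorem 11** *The following are equivalent:*

*(a) $\mathbb C_\infty$ is a product;*

*(b) (R) holds for every game in $\mathcal A$ on $\mathbb C$;*

*(c) (R) holds for every strictly monotone game on $\mathbb C$.*

*If $\mathbb C$ is a polyhedron, these are also equivalent to (R) holding for every game on $\mathbb C$ with affine monotone $F$.*

**Proof :** Under (a), every GNE $x$ satisfies $F(x)\in\mathbb C_\infty^*$ by Lemma 8(1). A game with a GNE therefore has no escape direction, and (b) follows. By Lemma 10, (b) implies (c) and the affine statement.

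If (a) fails, take $x,g,d$ from Lemma 8(2), and give every player the cost

$$P(y):=g^Ty+\eta\sqrt{1+\|y-x\|^2},\qquad 0\le\eta<-g^Td/\|d\|.$$

Then $x$ is a GNE and $d$ is an escape direction. The map $F=\nabla P$ is strictly monotone for $\eta>0$ and constant for $\eta=0$. $\blacksquare$

For games in $\mathcal A$ on an arbitrary $\mathbb C$, Theorem 3(b) needs only constant errors, such as those of Example 1.

**Proposition 12** *If $\mathcal G\in\mathcal A$ and every sufficiently small constant error admits an equilibrium, then $\mathcal G$ has a VE.*

**Proof :** Otherwise let $d$ be an escape direction, and put $e_i:=td^{<i}$ with $t>0$. Since $d\in\mathbb C_\infty$, we have $V(x+td)\le V(x)$ for all $x$. By Lemma 2, an $e$-equilibrium $x$ would lie in $\mathbb C$ and satisfy $F(x)^Td\ge0$. This is impossible. $\blacksquare$

## 3 Primal-dual Refinement and Uniform Prices

Kulkarni and Shanbhag also posed their question in terms of prices: when can an administrator who is unable to tell the players apart support an equilibrium? In this section the constraints are separable:

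$$\mathbb C=\Big\{x\in\prod_iU_i\ \Big|\ c_k(x):=\sum_{i\in\mathcal N}c_{ik}(x_i)\ge0,\ \ k=1,\dots,n\Big\}.$$

The sets $U_i$ are closed and convex, and the functions $c_{ik}:\mathbb R^{m_i}\to\mathbb R$ are concave and continuously differentiable. We assume Slater's condition, namely that some $x\in\prod_iU_i$ has $c_k(x)>0$ for all $k$.

A *primal-dual GNE* is a point $x\in\mathbb C$ together with prices $\lambda_{ik}\ge0$ such that $\lambda_{ik}c_k(x)=0$ and

$$\Big(F_i(x)-\sum_k\lambda_{ik}\nabla c_{ik}(x_i)\Big)^T(y_i-x_i)\ge0\qquad\forall y_i\in U_i,\ \forall i\in\mathcal N.\tag{4}$$

Its prices are *uniform* if $\lambda_{ik}$ does not depend on $i$. By the Karush–Kuhn–Tucker theorem, $x$ is a VE if and only if it can be supported by uniform prices (cf. [4]).

A *ranking* is a tuple $\pi=(\pi_1,\dots,\pi_n)$ of permutations of the players, one for each constraint. Prices *respect* $\pi$ if

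$$\lambda_{\pi_k(1),k}\ge\lambda_{\pi_k(2),k}\ge\dots\ge\lambda_{\pi_k(N),k}\qquad k=1,\dots,n.$$

**Theorem 13** *Let $\mathbb C$ be as above and let $\mathcal G\in\mathcal A$; for instance, let $F$ be strictly monotone. Then $\mathcal G$ has an equilibrium with uniform prices if and only if every ranking is respected by the prices of some primal-dual GNE.*

**Proof :** Uniform prices respect every ranking. Conversely, suppose there is no equilibrium with uniform prices. Then there is no VE, so there is an escape direction $d$. Let

$$\alpha_{ik}:=\lim_{t\to\infty}\frac{c_{ik}(x_i+td_i)-c_{ik}(x_i)}{t}\in[-\infty,\infty).$$

By concavity, this limit exists, does not depend on $x_i$ [16, Theorem 8.5], and is at most $\nabla c_{ik}(x_i)^Td_i$. For $x\in\mathbb C$ we have $c_k(x+td)\ge0$ for all $t\ge0$. Hence $\sum_i\alpha_{ik}\ge0$, and all the $\alpha_{ik}$ are finite.

Let $\pi_k$ list the players in nonincreasing order of $\alpha_{ik}$. Suppose the prices of a primal-dual GNE $x$ respect $\pi$. Since $x+d\in\mathbb C$, we may put $y_i=x_i+d_i$ in (4). Summing over $i$ and applying Chebyshev's inequality for similarly ordered sequences, we get

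$$F(x)^Td\ \ge\ \sum_k\sum_i\lambda_{ik}\alpha_{ik}\ \ge\ \frac1N\sum_k\Big(\sum_i\lambda_{ik}\Big)\Big(\sum_i\alpha_{ik}\Big)\ \ge\ 0.$$

This contradicts the choice of $d$. $\blacksquare$

The equilibria that realize the different rankings need not be close to each other, or even lie in one component. With two players and one constraint, it suffices to exhibit one equilibrium in which player 1's price is at least player 2's, and one in which the reverse holds.

## 4 Refinement in power markets

In the market of [11], firms choose nonnegative generation levels that must cover the demand at each node. We allow capacity or emission limits as well.

**Proposition 14** *Let $\mathbb C=\{x\ge0\mid Ax\ge b,\ Bx\le h\}$, where $A$ and $B$ have nonnegative entries. Then (R) holds for every game on $\mathbb C$ whose map $F$ is strictly monotone, or affine and monotone.*

**Proof :** Here $\mathbb C_\infty=\{d\ge0\mid Bd=0\}$ is a face of the nonnegative orthant, and hence a product. Apply Theorem 11. $\blacksquare$

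The corresponding result of [11] assumes that $-F(x)$ lies in the interior of the normal cone of $K(x)$ at some GNE $x$. Proposition 14 needs no such hypothesis.

Mere monotonicity, however, is not enough for general games on these sets. Suppose there are no capacity limits and some node with positive demand is served by two firms. Then $\mathbb C$ is unbounded and not a product, and Theorem 9 supplies a monotone game for which (R) fails.

The picture is different when buyers are also players. The constraint that purchases not exceed generation has a recession cone that is not a product, unless further bounds are imposed. Then (R) fails for some strictly monotone games, and Theorem 13 is the appropriate test.

### 4.1 Some more examples

**Example 2. Game that survives all small constant errors and has no VE:** Let $\mathbb C=\{x\in\mathbb R^3\mid x_1+x_2\le0\}$, with $\varphi_1,\varphi_2$ as in Example 1. Let $\varphi_3=x_3\,\rho(x_1,x_2)$, where $\rho$ is smooth, equals $1$ at the origin, and vanishes outside the disc of radius $1/2$.

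A VE would need both $x_1=x_2=0$ and $\rho(x_1,x_2)=0$, so none exists. Under a small constant error, players 1 and 2 perceive capacities $b_1$ and $b_2$, while $\widehat K_3=\mathbb R$. If $b_1\le b_2$, then $(b_1-1,1,0)$ is an equilibrium. Otherwise $(1,b_2-1,0)$ is one. Thus constant errors do not suffice in Theorem 3 for general games. $\square$

**Example 3. Stable set of degree zero:** Let $\mathbb C=\{x\in\mathbb R^4\mid x_1+x_2\le0\}$, with $\varphi_1,\varphi_2$ as in Example 1, $\varphi_3=x_3x_4^2$ and $\varphi_4=x_3x_4$. The GNEs form the segment $\{(t,-t,0,0)\mid|t|\le1\}$.

This set is stable. Indeed, $x_3=x_4=0$ is optimal for players 3 and 4 under every error, and Corollary 7(2) applies to the game of players 1 and 2. But the third component of $\mathbf F^{\rm nat}_{\mathbb C}$ is $x_4^2\ge0$. So the degree is zero on every bounded open neighbourhood of the segment. $\square$

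**Example 4. Game with a VE and no stable set:** Let $\mathbb C=\{x\in\mathbb R^2\mid x_1+x_2\le0\}$ and $\varphi_i=-x_i$. Every boundary point is a VE. If the players perceive different capacities, there is no equilibrium. The boundedness hypothesis in Corollary 7(2) therefore cannot be omitted. $\square$

Finally, a game-by-game test for (R) is hard even within $\mathcal A$. See Appendix A.2 for the proof.

**Proposition 15** *For games with a rational affine monotone map $F$ on a rational polyhedron $\mathbb C$, deciding whether (R) holds is coNP-complete.*

## 5 Conclusions

The existence of a GNE guarantees the existence of a VE for all games only on compact sets and products. For strictly monotone games it does so exactly when the recession cone is a product. In every game satisfying Assumption 1, however, a set of GNEs without a VE can be removed by an arbitrarily small disagreement about the constraint. A modeller who restricts attention to VEs thus retains a representative of every stable set of equilibria. The converse fails in general, and we proved it for pseudo-monotone games on polyhedra whose GNEs form a bounded set.

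## A Appendix

### A.1 Proof of Lemma 10

**Proof :** (a) Suppose there is no VE. For large $k$, let $y^k$ solve the variational inequality for $F$ on $\mathbb C\cap B(0,k)$. Then $\|y^k\|=k$, since otherwise $y^k$ would be a VE. Along a subsequence, $y^k/k$ converges to a unit vector $d\in\mathbb C_\infty$.

For $x\in\mathbb C$ and large $k$, monotonicity gives

$$F(x)^T(x-y^k)\ge F(y^k)^T(x-y^k)\ge0.$$

Hence $F(x)^Td\le0$ on $\mathbb C$. By strict monotonicity, $F(x)^Td<F(x+d)^Td\le0$.

(b) Write $F(x)=Mx+q$ and $\mathbb C=\{x\mid Ax\ge b\}$. Since $\mathbb C$ has interior points, $x^TMx\ge0$ for all $x$. If the polyhedra $F(\mathbb C)$ and $\mathbb C_\infty^*=\{A^T\lambda\mid\lambda\ge0\}$ are disjoint, strong separation gives an escape direction.

Otherwise write $x=x^+-x^-$. Consider the linear complementarity problem in $(x^+,x^-,\lambda)\ge0$ with the map

$$\big(F(x)-A^T\lambda,\ \ A^T\lambda-F(x),\ \ Ax-b\big).$$

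It is feasible, and its matrix has the quadratic form $x^TMx\ge0$. A feasible linear complementarity problem with a positive semidefinite matrix is solvable [3, Theorem 3.1.2]. A solution yields a VE.

(c) Let $N_{\mathbb C}$ be the normal cone map. Then $T:=F+N_{\mathbb C}$ is maximal monotone [17, Example 12.48]. Its range therefore lies between a convex set $S$ and its closure $\bar S$ [17, Theorem 12.41]; see also [15]. The boundary of $S$ has measure zero.

If $-q\in S$, the perturbed game has a VE. If $-q\notin\bar S$, separation gives a vector $d$ with

$$(F(x)+q+\nu)^Td<0\qquad\forall x\in\mathbb C,\ \forall\nu\in N_{\mathbb C}(x).$$

Scaling $\nu$ shows that $\nu^Td\le0$. Since $\mathbb C$ is the intersection of its supporting half-spaces, $d\in\mathbb C_\infty$. Taking $\nu=0$ shows that $d$ is an escape direction. $\blacksquare$

### A.2 Proof of Proposition 15

**Proof :** By the proof of Lemma 10(b), a VE exists exactly when $F(\mathbb C)$ meets $\mathbb C_\infty^*$. This is a linear feasibility problem. The existence of a GNE is certified by a set of active constraints, since the players' optimality conditions then form a linear system. So the failure of (R) is in NP.

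For hardness, take an instance $a_1,\dots,a_n,\beta$ of the NP-complete subset sum problem [7], and put $\ell(y):=\sum_ja_jy_j-\beta$. The players control the scalars $y_j,y_j'$ for $j=1,\dots,n$, and $u_1,u_2,v_1,v_2$. With $f(t):=\min\{2t,(1+t)/2\}$, the shared constraints are

$$y_j\le f(y_j'),\qquad y_j'\le f(y_j),\qquad u_1\le u_2,\qquad v_1\le v_2.$$

They define a polyhedron with nonempty interior, and they force $y_j,y_j'\in[0,1]$. Let

$$F_{y_j}=-1-a_j(u_2-u_1-v_2+v_1),\qquad F_{y_j'}=-1,$$
$$F_{u_1}=-1-\ell(y),\qquad F_{u_2}=\ell(y),\qquad F_{v_1}=-1+\ell(y),\qquad F_{v_2}=-\ell(y).$$

No component depends on its own variable, so $F$ arises from the costs $\varphi_i=x_iF_i$. Its linear part is skew-symmetric, so $F$ is monotone. Raising $u_1$ and $u_2$ equally is an escape direction, so there is no VE.

At a GNE we must have $u_1=u_2$, since otherwise $F_{u_1}=F_{u_2}=0$, which is impossible. The optimality of $u_2$ then gives $\ell(y)\ge0$. In the same way, $v_1=v_2$ and $\ell(y)\le0$. It follows that $F_{y_j}=F_{y_j'}=-1$, so $y_j=f(y_j')$ and $y_j'=f(y_j)$. On $[0,1]$ we have $f(t)\ge t$, with equality only at the endpoints. Hence $y_j=y_j'\in\{0,1\}$, and $y$ solves the subset sum instance.

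Conversely, any solution $y$ of the instance, with $y'=y$ and $u=v=0$, is a GNE. So (R) fails exactly when the instance is solvable. $\blacksquare$
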